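# Near-Optimal Conditional Lower Bounds for Multiagent Evaluation with Two Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator scores $\ell$ agents by a monotone function of their features and wants them to spend effort only on admissible actions. With a constant number of features, a mechanism that incentivizes every agent is known to be computable in polynomial time whenever one exists. We show that this result does not survive a small fraction of exceptions. Suppose there are two features and some mechanism incentivizes 99% of the agents. Under the randomized Satisfiability Hypothesis, no polynomial-time algorithm can guarantee more than $(\log \ell)^{1+\varepsilon}$ agents, for any fixed $\varepsilon>0$. This is nearly optimal, since any constant multiple of $\log \ell$ is achievable. The hard instances have slightly superpolynomially many actions. With polynomially many actions, we rule out $\ell^{\varepsilon}$ agents unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

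## 1 Introduction

Consider the instructor of a large online course, who must turn two numbers, an exam score and a homework score, into a grade. Students can earn these scores in many ways, some honest and some not, and they differ in how well each way works for them. The instructor would love a grading rule under which nobody gains from cheating. In a class of thousands, though, a few students are bound to spoil any rule. A rule that works for 99% of the class would be a success.

Kleinberg and Raghavan (2019) formalize such problems for a single agent, who divides *effort* among *actions*, thereby produces *features*, and is paid by a *mechanism* that sees only the features. Alon et al. (2020) extend the model to many agents facing one mechanism. One of their central results is that, for a constant number of features, a monotone mechanism steering *all* agents to admissible actions can be found in polynomial time, if there is one. They also prove that maximizing the number of such agents is NP-complete. They leave approximation open, pointing to Feedback Vertex Set as a possible source of algorithms and lower bounds.

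The instructor's situation looks like the most favorable case of this open problem, since it differs from a tractable instance by only a few agents. We therefore ask:

> *If some mechanism incentivizes all but a $\delta$ fraction of the agents, how many agents can an efficient algorithm incentivize?*

### 1.1 Our Results

We study monotone mechanisms with a set of admissible actions, which is Problem 4 of Alon et al. Let $\ell$ be the number of agents, $N\ge\ell$ the length of the input, and $\mathrm{OPT}$ the largest number of agents that one mechanism incentivizes.

There is a naive approach: guess a set of $K$ agents that contains no exceptions, and run the algorithm of Alon et al. on that set. This takes $2^{O(\delta K)}\mathrm{poly}(N)$ time, so polynomial time yields on the order of $(\log N)/\delta$ agents (Theorem 4.1).

Our main result, Theorem 4.2, is that *guessing is nearly optimal, already for two features*. It assumes the randomized Satisfiability Hypothesis (SH), which says that satisfiability of formulas of length $r$ cannot be decided in time $2^{O(r^{1-\gamma})}$ for any $\gamma>0$. Under this assumption and for fixed $\delta$, incentivizing $K$ agents cannot be done in time $2^{K^{1-\varepsilon}}\mathrm{poly}(N)$. Table 1 lists our bounds for polynomial time.

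| Promise on OPT | Achievable | Cannot be exceeded | Assumption | Actions in hard instances |
|---|---|---|---|---|
| $\ell$ | $\ell$ (Alon et al.) | | | |
| $(1-\delta)\ell$ | $C\log \ell$ | $(\log \ell)^{1+\varepsilon}$ | randomized SH | $\le 2^{(\log\ell)^{1+\varepsilon}}$ |
| $(1-\delta)\ell$ | $C\log \ell$ | $2^{(\log\log \ell)^{1+\varepsilon}}$ | randomized SH | $\mathrm{poly}(\ell)$ |
| $(1-\delta)\ell$ | $C\log \ell$ | $\ell^{\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | $\mathrm{poly}(\ell)$ |
| $(1-\ell^{-c})\ell$ | $C\ell^{c}\log N$ | $\ell^{c}(\log N)^{1+\varepsilon}$ | randomized SH | $\le 2^{\log^5\ell}$ |

Table 1: The number of agents that a polynomial-time algorithm can guarantee with two features. The constants $C,\varepsilon>0$, $\delta\in(0,\frac14]$ and $c\in(0,1)$ are arbitrary. Below the first row, achievable values are capped at $\ell/2$.

This nearly settles the approximation question for this variant. Whether we maximize the agents incentivized or minimize those left out, ratio $\lceil \ell/\log N\rceil$ is achievable, and under randomized SH ratio $\ell/(\log N)^{1+\varepsilon}$ is not (Corollary 4.4).

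In the original model of Kleinberg and Raghavan, effort passes through concave conversion functions. There our lower bounds hold with two features and just *four* actions, when the functions are piecewise linear and given by their breakpoints (Theorem 4.6).

### 1.2 Related Work

The closest work is that of Alon et al. (2020), who realize every directed graph as an *imitation graph* with two features, so that the incentivizable sets are the acyclic ones. Lower bounds for graphs therefore carry over. Independent Set gives ratio $\ell^{1-\varepsilon}$ (Zuckerman 2007), and $\ell/2^{(\log\ell)^{3/4+\varepsilon}}$ under a stronger assumption (Khot and Ponnuswami 2006), but only on instances where most agents cannot be incentivized. Under the promise $\mathrm{OPT}\ge(1-\delta)\ell$, the strongest consequence we know of excludes a constant fraction of the agents. It follows from the Unique Games reduction of Svensson (2013) for Directed Feedback Vertex Set; a recent preprint proves NP-hardness of every constant ratio for that problem (OpenAI 2026).

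Reductions from graphs cannot give the last row of Table 1. When $\delta\le1/\log^2\ell$, the $O(\log\ell\log\log\ell)$-approximation of Even et al. (1998) retains almost all vertices. Our instances exploit something that a fixed graph does not capture, namely the evaluator's choice of *which* admissible action to ask of each agent. In a different model, with binary decisions, Ahmadi et al. (2022) show that a tractable design problem becomes NP-hard to solve exactly once some gaming is tolerated.

A second line of work supplies our tools. Representing variable–value pairs as elements of a set, and decoding from short lists, follows Dinur and Safra (2004) on Minimum Monotone Satisfying Assignment; see Guruswami et al. (2026) for recent developments. Amplifying a gap by random sampling goes back to Berman and Schnitger (1992) and Zuckerman (1996), and Chalermsook et al. (2017) show that enumeration is essentially optimal for several parameterized problems. Grouping a formula into blocks and sampling them is in the spirit of Aaronson, Impagliazzo, and Moshkovitz (2014). Our Lemma A.2 is a variant, with exponentially small error probability, of the subsampling theorem of Barak et al. (2011). We prove it by the conditioning method of Barak, Raghavendra, and Steurer (2011) and Raghavendra and Tan (2012).

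## 2 The Model

We use the model of Alon et al. (2020). There are $m$ actions, $n$ features, a set $S$ of $\ell$ agents, and a set $A\subseteq[m]$ of *admissible* actions. For agent $s$, action $j$ *yields* a rational vector $\alpha^s_j\in\mathbb{R}^n_{\ge0}$, and every agent can affect every feature. An *effort profile* is a vector $x\in\mathbb{R}^m_{\ge0}$ with $\sum_jx_j\le1$. It produces the features $F^s(x)=\sum_jx_j\alpha^s_j$, and it is *admissible* if its support lies in $A$.

A mechanism $M:\mathbb{R}^n_{\ge0}\to\mathbb{R}_{\ge0}$ is *monotone* if it is nondecreasing and, at every point, some set of features strictly raises $M$ when all of them are raised. In particular,

$$F'_i>F_i\ \text{ for all } i\quad\Longrightarrow\quad M(F')>M(F).\tag{1}$$

Ties are broken toward admissible profiles. Thus $M$ *incentivizes* $s$ if some admissible profile maximizes $M(F^s(x))$, and we call this maximum the *payoff* of $s$. An algorithm returns a monotone mechanism together with a set of agents that it incentivizes. Our lower bounds apply even to estimating $\mathrm{OPT}$.

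**Theorem 2.1** (Alon et al. 2020, Theorem 3.3). *For constant $n$, one can decide in polynomial time whether some monotone mechanism incentivizes all agents in a given set, and find one if so.*

We write $\log$ for the binary logarithm. Irrational parameters in reductions are rounded to nearby rationals, and biased coins are simulated with negligible error.

### 2.1 An Example

**Example 2.2.** Three students have two admissible actions and one inadmissible action, with the following yields.

| | Admissible | Admissible | Inadmissible |
|---|---|---|---|
| $s_1$ | $(10,0)$ | $(0,10)$ | $(6,6)$ |
| $s_2$ | $(5,5)$ | $(5,5)$ | $(11,0)$ |
| $s_3$ | $(5,5)$ | $(5,5)$ | $(0,11)$ |

Student $s_1$ never mixes the two admissible actions, because $(6,6)$ beats their average. If $s_1$ is incentivized along with another student, then $s_1$ must be paid strictly more, because $(6,6)>(5,5)$. But $s_2$ can reach $(10.4,0.5)>(10,0)$. So keeping $s_2$ rules out the first option of $s_1$, and likewise keeping $s_3$ rules out the second. The mechanism $M(F)=F_2$ incentivizes $s_1$ and $s_2$, and $M(F)=F_1$ incentivizes $s_1$ and $s_3$. No monotone mechanism incentivizes all three.

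Giving up on some agents thus opens options for the others. In our hard instances, the right agents to give up on encode a satisfying assignment.

### 2.2 The Complexity Assumption

SH is due to Stearns and Hunt (1990); see MIT Hardness Group et al. (2026) for its present role in place of the Exponential Time Hypothesis, which we do not assume. Its randomized version states that, for every $\gamma>0$, no bounded-error algorithm decides satisfiability of CNF formulas of length $r$ in time $2^{O(r^{1-\gamma})}$.

Let the *size* $z$ of a 3CNF formula be its number of variables plus its number of clauses. We use the quasilinear PCP theorem (Ben-Sasson and Sudan 2008; Dinur 2007), followed by the occurrence reduction of Papadimitriou and Yannakakis (1991).

**Theorem 2.3.** *There are constants $\eta\in(0,1)$ and $\Delta\ge3$, and a polynomial-time map from CNF formulas of length $r$ to 3CNF formulas of size $z\le r\cdot\mathrm{polylog}(r)$ in which every variable occurs at most $\Delta$ times. Satisfiable formulas map to satisfiable formulas. Unsatisfiable formulas map to formulas in which every assignment violates at least $\eta z$ clauses.*

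We call the two kinds of output *yes-formulas* and *no-formulas*. Under randomized SH, they cannot be distinguished in randomized time $2^{O(z^{1-\gamma})}$ for any $\gamma>0$.

## 3 Blocking Systems

We first isolate the structure in Example 2.2 and show that two features can express it in general. We then use a random such structure to turn a proof system into an evaluation problem.

### 3.1 Realization with Two Features

A *blocking system* has a set $S$ of agents and a nonempty set $[R]$ of *targets*. Agent $s$ *owns* a set $O_s\subseteq[R]$ and *blocks* a set $B_s\subseteq[R]$. The sets $O_s$ are pairwise disjoint. We say that $s$ is *free of* $T\subseteq S$ if $s$ owns a target that no agent of $T$ blocks.

An evaluation instance on $S$ *realizes* the system if the following hold.

- **(R1)** If every agent of $T$ is free of $T$, then some monotone mechanism incentivizes all of $T$.
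- **(R2)** If a monotone mechanism incentivizes $T\cup\{s\}$, and no agent of $T$ has a higher payoff than $s$, then $s$ is free of $T$.

As in Alon et al. (2020, Appendix E), we place feature vectors on a strictly concave curve. We add *guard* actions to prevent agents from mixing their options.

**Lemma 3.1.** *Every blocking system is realized by an instance with two features and $3R$ actions, which can be constructed in time $\mathrm{poly}(\ell,R)$.*

*Proof.* Let $W=4R+2$, $P(u)=(u,W^2-u^2)$ and $\theta=1/(2R)$. Each target $p$ contributes three actions, with the following yields for agent $s$.

| Action | Admissible? | Yield |
|---|---|---|
| $\mathrm{study}_p$ | yes | $P(2p)$ if $p\in O_s$, and $0$ otherwise |
| $\mathrm{cheat}_p$ | no | $P(2p)+(\theta,\theta)$ if $p\in B_s$, and $0$ otherwise |
| $\mathrm{guard}_p$ | no | $P(2p+1)$ |

The linear mechanism $M_p(F)=(4pF_1+F_2)/(W^2+4p^2)$ satisfies

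$$M_p(P(u))=1-\frac{(u-2p)^2}{W^2+4p^2}.\tag{2}$$

Adding $(\theta,\theta)$ raises its numerator by $(4p+1)\theta<4$. So if $p\notin B_s$, then $M_p\le1$ on the yield of every action of $s$, and hence on every feature vector that $s$ can produce.

For (R1), we may assume $T\neq\emptyset$. Let $Q$ be the set of targets blocked by no agent of $T$, and take the monotone mechanism $M=\max_{p\in Q}M_p$. No agent of $T$ can earn more than $1$. Each $s\in T$ earns exactly $1$ from $\mathrm{study}_p$ for $p\in O_s\cap Q$.

For (R2), let $x$ be an admissible best response of $s$. Effort that is unused, or spent on an action yielding $0$, could be moved to a guard, which would raise both features and contradict (1). So $x$ is a probability distribution on the actions $\mathrm{study}_p$ with $p\in O_s$.

Suppose its support includes two targets $p<p'$. The chord from $P(2p)$ to $P(2p')$ passes strictly below $P(2p+1)$. Hence a point of the chord with first coordinate slightly less than $2p+1$ is smaller than $P(2p+1)$ in both coordinates. Take a little effort from the two study actions, in the proportions that define this point, and move it to $\mathrm{guard}_p$. Both features rise, again contradicting (1).

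The payoff of $s$ is therefore $M(P(2p))$ for some $p\in O_s$. An agent of $T$ that blocked $p$ would earn strictly more than this from $\mathrm{cheat}_p$. So no agent of $T$ blocks $p$. □

### 3.2 Random Blocking Systems

A *test system* consists of a finite set $\Omega$ of *symbols* and a distribution over *tests*. A test is a possibly empty list of subsets of $\Omega$, called its *views*. A set $U\subseteq\Omega$ *passes* a test if it contains one of the test's views. One should think of a correct proof as a set of $k$ symbols, and of a cheating proof as a much larger set that hedges among many answers.

Given a test system, integers $k\ge1$ and $\ell\ge20$, and reals $\delta\in(0,\frac14]$ and $\lambda\ge\max\{1,\ln(|\Omega|+1)\}$, put

$$\pi=\frac{\delta}{20k},\qquad K_0=\left\lceil\frac{3\lambda}{\pi}\right\rceil,\qquad L=\left\lceil\frac{3\ln\ell}{\pi}\right\rceil.\tag{3}$$

Create $\ell$ agents independently, as follows.

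- Agent $s$ draws a test, and owns one new target for each view of that test.
- Agent $s$ also draws a set $Z_s\subseteq\Omega$, including each symbol independently with probability $\pi$. It blocks every target, whoever owns it, whose view meets $Z_s$.

We may add any number of dummy targets that nobody owns or blocks. Let $\mathrm{OPT}$ refer to any instance realizing the resulting system.

Every agent both runs a test and obstructs the tests of others. However a mechanism ranks the agents, the low-ranked ones leave few symbols available, and the high-ranked ones must pass their tests with those symbols.

**Lemma 3.2.**

1. *If some set of at most $k$ symbols passes a random test with probability at least $1-\ell^{-2}$, then $\mathrm{OPT}\ge(1-\delta)\ell$ with probability at least $0.9$.*
2. *If every set of at most $L$ symbols passes a random test with probability at most $\ell^{-4}$, then $\mathrm{OPT}\le121k\lambda/\delta$ with probability at least $0.9$.*

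*Proof.* For part 1, let $U^*$ be the given set and $T=\{s:Z_s\cap U^*=\emptyset\}$. The expected size of $S\setminus T$ is at most $\ell k\pi=\delta\ell/20$. By Markov's inequality, $|T|\ge(1-\delta)\ell$ with probability at least $0.95$. Also, $U^*$ passes all $\ell$ tests with probability at least $1-1/\ell\ge0.95$. In that case every agent owns a target whose view lies in $U^*$, and no agent of $T$ blocks such a target. Now apply (R1).

For part 2, we exclude two events. The first is that some $K_0$ agents and some $L$ symbols are such that none of these symbols lies in the set $Z_s$ of any of these agents. By (3), both $K_0\ln\ell$ and $L\lambda$ are at most $\pi K_0L/3$. So this event has probability at most

$$\ell^{K_0}|\Omega|^L(1-\pi)^{K_0L}\le e^{-\pi K_0L/3}\le\ell^{-K_0}.$$

The second event is that some set of at most $L$ symbols passes the tests of $K_0$ agents. Since $L\le6\ln\ell/\pi$, we have $L\lambda\le2K_0\ln\ell$. So this event has probability at most

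$$(|\Omega|+1)^L\,\ell^{K_0}\,\ell^{-4K_0}\le\ell^{-K_0}.$$

With probability at least $1-2/\ell\ge0.9$, neither event occurs.

Suppose that neither occurs and that a mechanism incentivizes $2K_0$ agents. Let $T$ consist of the $K_0$ lowest-paid among them, and let $U=\Omega\setminus\bigcup_{t\in T}Z_t$. Since the first event fails, $|U|<L$. By (R2), each of the other $K_0$ agents is free of $T$, which means that its test has a view inside $U$. This is the second event, a contradiction. Hence $\mathrm{OPT}\le2K_0-1\le121k\lambda/\delta$. □

Note that $k\lambda$ is essentially the length of a correct proof in bits. The bound in part 2 does not grow with $\ell$.

## 4 Incentivizing a Maximum Number of Agents

### 4.1 Algorithmic Results

The following benchmark combines Theorem 2.1 with the standard partitioning technique for hereditary problems (Halldórsson 2000).

**Theorem 4.1.** *Let the number of features be constant.*

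1. *Given $\delta\in(0,\frac14]$, a positive integer $K\le\ell/2$, and an instance with $\mathrm{OPT}\ge(1-\delta)\ell$, one can incentivize at least $K$ agents in deterministic time $2^{O(\delta K)}\mathrm{poly}(N)$.*
2. *Both the maximum number of incentivized agents and the minimum number of agents left out can be approximated within $\lceil\ell/\log N\rceil$ in polynomial time.*

*Proof.* Call an agent *bad* if a fixed optimal mechanism does not incentivize it.

For part 1, form $\lfloor\ell/(2K)\rfloor\ge\ell/(4K)$ disjoint groups of $2K$ agents. Split each group into at most $16\delta K+1$ chunks of size at most $\lfloor1/(4\delta)\rfloor$. Within each group, apply Theorem 2.1 to every union of chunks. Some group has at most $4\delta K$ bad agents. The chunks containing them hold at most $K$ agents in total, so the other chunks form an incentivizable set of size at least $K$.

For maximization in part 2, split $S$ into at most $\lceil\ell/\log N\rceil$ groups of size at most $\lceil\log N\rceil$, and try every subset of every group. For minimization, split $S$ into at most $\lceil\log N\rceil$ chunks of size at most $\lceil\ell/\log N\rceil$, and try every union of chunks. One union omits exactly the chunks that contain a bad agent. □

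### 4.2 Hardness Results

**Theorem 4.2.** *Assume randomized SH, and fix $\varepsilon\in(0,1)$. On instances with two features, no randomized polynomial-time algorithm distinguishes*

1. *$\mathrm{OPT}\ge(1-\delta)\ell$ from $\mathrm{OPT}\le(\log\ell)^{1+\varepsilon}$, for any fixed $\delta\in(0,\frac14]$, even when $\log N\le(\log\ell)^{1+\varepsilon}$;*
2. *$\mathrm{OPT}\ge(1-\ell^{-c})\ell$ from $\mathrm{OPT}\le\ell^c(\log N)^{1+\varepsilon}$, for any fixed $c\in(0,1)$, even when $\log N\le\log^5\ell$;*
3. *$\mathrm{OPT}\ge\ell-(\log N)^{1+\varepsilon}$ from $\mathrm{OPT}\le\ell/2$, even when $\log N\le\log^5\ell$.*

*Moreover, for fixed $\delta\in(0,\frac14]$, no randomized algorithm that is given $K\le\ell/2$ distinguishes $\mathrm{OPT}\ge(1-\delta)\ell$ from $\mathrm{OPT}<K$ in time $2^{K^{1-\varepsilon}}\mathrm{poly}(N)$.*

To apply Lemma 3.2, we need a test system whose correct proofs have linear length. It must also reject, with overwhelming probability, sets that are far larger than a correct proof. Appendix A constructs one.

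**Lemma 4.3.** *Fix $\gamma\in(0,\frac1{50}]$. Suppose we are given a yes- or no-formula of sufficiently large size $z$, together with $\delta$ and $\ell$ satisfying*

$$2^{-z^{1/5}}\le\delta\le\tfrac14,\qquad 20\le\ell\le\exp\!\left(\frac{z^{1-6\gamma}}{\ln^2(z/\delta)}\right).$$

*Then one can construct a test system and parameters $k,\lambda$ as in Section 3.2, with $k\lambda\le9z$. Listing $\Omega$ and sampling a test take time $2^{O(z^{1-\gamma})}$. The hypothesis of Lemma 3.2(1) holds for a yes-formula, and that of Lemma 3.2(2) holds for a no-formula.*

*Proof of Theorem 4.2.* Choose $\gamma\in(0,\frac1{50}]$ with $(1-7\gamma)(1+\varepsilon)>1$. Apply Lemmas 4.3, 3.2 and 3.1, with $\lceil2^{z^{1-\gamma}}\rceil$ dummy targets. In time $2^{O(z^{1-\gamma})}$ we obtain a two-feature instance with $\log N=\Theta(z^{1-\gamma})$. With probability at least $0.9$,

$$\mathrm{OPT}\ge(1-\delta)\ell\ \text{ for a yes-formula},\qquad \mathrm{OPT}<1100z/\delta\ \text{ for a no-formula}.$$

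Distinguishing these cases in time $\mathrm{poly}(N)$ would contradict randomized SH. It remains to choose $\ell$ and $\delta$. Each choice below meets the conditions of Lemma 4.3 for large $z$.

For part 1, take $\ell=\lfloor2^{z^{1-7\gamma}}\rfloor$. Then $(\log\ell)^{1+\varepsilon}$ eventually exceeds both $1100z/\delta$ and $\log N$. The same instances with $K=\lceil1100z/\delta\rceil$ prove the final assertion, because $2^{K^{1-\varepsilon}}=2^{O(z^{1-\varepsilon})}$.

For parts 2 and 3, take $\ell=\lfloor2^{z^{1/5}}\rfloor$. For large $z$ we have $\log N\le\log^5\ell$ and $(\log N)^{1+\varepsilon}\ge2200z$. Part 2 follows with $\delta=\ell^{-c}$, and part 3 with $\delta=2200z/\ell$. □

Applying parts 1 and 3 with a smaller $\varepsilon$ gives the following.

**Corollary 4.4.** *Assume randomized SH, and fix $\varepsilon>0$. With two features, no polynomial-time algorithm approximates the maximum number of incentivized agents within $\ell/(\log\ell)^{1+\varepsilon}$. On instances with $\log N\le\log^5\ell$, none approximates the minimum number of agents left out within $\ell/(\log N)^{1+\varepsilon}$.*

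The instances above have quasipolynomially many actions. A different test system, given in Appendix B, makes the number polynomial at some cost in the gap.

**Theorem 4.5.** *Fix $\varepsilon>0$ and $\delta\in(0,\frac14]$. There is a constant $D$ such that, on instances with two features and at most $\ell^D$ actions, no randomized polynomial-time algorithm distinguishes $\mathrm{OPT}\ge(1-\delta)\ell$*

1. *from $\mathrm{OPT}\le\ell^\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*
2. *from $\mathrm{OPT}\le2^{(\log\log\ell)^{1+\varepsilon}}$, unless randomized SH fails.*

Finally, Kleinberg and Raghavan (2019) allow $F^s(x)_i=f^s_i\big(\sum_jx_j\alpha^s_{j,i}\big)$, where each $f^s_i$ is concave and strictly increasing. Appendix C proves the following.

**Theorem 4.6.** *With concave piecewise-linear conversion functions given by their breakpoints, Theorem 4.2, Corollary 4.4 and Theorem 4.5 hold, under the same assumptions, for two features, two admissible actions and two inadmissible actions.*

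## 5 Discussion

With two features, a mechanism that works for everyone is easy to find. Under randomized SH, the existence of one that works for almost everyone is worth little more to an algorithm than the chance that a small sample contains no exceptions. The good mechanisms in our instances are of a familiar kind: each computes several weighted sums of two scores and awards the best one. The lower bounds hold even though the algorithm may answer with any monotone mechanism. Two features are necessary, since with one feature all monotone mechanisms induce the same best responses.

Three questions remain. We do not know whether the bound $(\log\ell)^{1+\varepsilon}$ holds with linear conversion and polynomially many actions. Our results do not cover linear conversion when the numbers of actions and features are both constant. They also leave open the case of a single admissible profile with fixed $\delta$, where the evaluator has no choice among targets.

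## A A Test System with Proofs of Linear Length

This appendix proves Lemma 4.3. Throughout, $z$ is large in terms of $\gamma,\eta,\Delta$. Set

$$\rho=z^{-\gamma},\qquad\Lambda=\ln(z/\delta),\qquad b=\left\lceil\frac{\Lambda^2}{\rho^4}\right\rceil,\qquad k=\left\lceil\frac{2z}{b}\right\rceil,\qquad\lambda=3b,\qquad\Gamma=\frac{\eta\rho z}{32\Delta b}.$$

We have $\Lambda\le z^{1/5}$, so $b\le z^{0.48}+1$. It follows that $2\Delta^2b<z/b$ and $kb\le3z$, and therefore $k\lambda\le9z$. Since $b\le2\Lambda^2/\rho^4$ and $\rho\to0$,

$$\Gamma\ge\frac{\eta\rho^5z}{64\Delta\Lambda^2}\ge\frac{4\rho^6z}{\Lambda^2}\ge4\ln\ell.\tag{4}$$

The number $L$ from (3) satisfies $L+1\le60z^2/\delta+2\le(z/\delta)^3$. Thus $h:=\ln(L+1)\le3\Lambda$, and

$$b\ge\frac{h^2}{9\rho^4}>\frac{2304\,\Delta h^2}{\eta^2\rho^3}.\tag{5}$$

### A.1 Construction

Let $G$ be the variable–clause incidence graph of the formula. It has $z$ vertices and maximum degree at most $\Delta$. A *pattern* for a vertex puts a bit on each incident edge. At a variable the bits must be equal, and at a clause they must satisfy the clause. Each vertex has between one and seven patterns.

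An edge is in *conflict* if the patterns at its ends give it different bits. A yes-formula has a choice of patterns with no conflict. For a no-formula, every choice has at least $\eta z$ conflicts: the variable patterns define an assignment, and each clause it violates is incident to a conflict.

**Lemma A.1.** *One can partition the vertices of $G$, in polynomial time, into $k$ possibly empty blocks of size at most $b$, so that no edge lies inside a block and at most one edge joins any two blocks.*

*Proof.* Place the vertices one at a time. When placing $y$, avoid

- the full blocks, of which there are at most $z/b$;
- the blocks containing a vertex within distance two of $y$ in $G$, of which there are at most $\Delta^2$;
- the blocks already joined to the block of a placed neighbor of $y$, of which there are at most $\Delta^2b$.

Fewer than $2z/b$ blocks are excluded, so a choice remains. By the second rule, $y$ and its placed neighbors lie in pairwise distinct blocks. By the third, the new edges join pairs of blocks that were not joined before. □

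A *label* of a block is a choice of pattern for each of its vertices. Let $\Omega$ be the disjoint union of the label sets of the $k$ blocks. Then $|\Omega|\le k7^b$, so $\ln(|\Omega|+1)\le3b=\lambda$.

A *view* of a set $X$ of blocks consists of one label for each block in $X$, with no conflict on any edge between these blocks. To sample a test, put each block in $X$ independently with probability $\rho$. If $|X|\le2\rho k$, the test lists all views of $X$. Otherwise it is the empty list. There are at most $7^{2\rho kb}\le7^{6\rho z}$ candidate views to examine, which gives the claimed running time.

For a yes-formula, take the $k$ labels induced by a satisfying assignment. They pass whenever $|X|\le2\rho k$. By the Chernoff bound and (4), they fail with probability at most $e^{-\rho k/3}\le e^{-\Gamma}\le\ell^{-2}$.

### A.2 Soundness

By (4), the next lemma completes the proof of Lemma 4.3.

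**Lemma A.2.** *For a no-formula and any $U\subseteq\Omega$ with $|U|\le L$, the probability that $X$ has a view contained in $U$ is less than $e^{-\Gamma}$.*

*Proof.* Let $\mu$ be the product distribution of $X$, let $\mathcal{E}$ be the event in question, and suppose $\mu(\mathcal{E})\ge e^{-\Gamma}$. For each $X\in\mathcal{E}$, fix a view of $X$ inside $U$. From now on, draw $X$ from $\mu$ conditioned on $\mathcal{E}$. Let $\sigma_v$ be the label of block $v$ in the fixed view, with $\sigma_v=\bot$ if $v\notin X$.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, all in nats. Each $\sigma_v$ takes at most $L+1$ values, so $H(\sigma_v)\le h$.

*Step 1: conditioning on a few blocks removes most pairwise dependence.* Let $r=\lceil\Gamma/h\rceil$. For any blocks $v,u_1,\dots,u_r$, the chain rule gives

$$\sum_{i=1}^rI(\sigma_v;\sigma_{u_i}\mid\sigma_{u_1},\dots,\sigma_{u_{i-1}})\le h.$$

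Sum over $v$, and average over $i$ and over independent uniform choices of $u_1,\dots,u_r$. This shows that some set $J$ of at most $r-1$ blocks satisfies

$$\sum_{u,v}I(\sigma_u;\sigma_v\mid\sigma_J)\le\frac{k^2h}{r}\le\frac{k^2h^2}{\Gamma},\tag{6}$$

where $\sigma_J=(\sigma_u)_{u\in J}$. Also $H(\sigma_J)\le(r-1)h\le\Gamma$.

*Step 2: most blocks are still sampled often.* For a value $\phi$ of $\sigma_J$, let $p_v=\Pr[v\in X\mid\sigma_J=\phi]$. Call $v$ *rare* under $\phi$ if $p_v<\rho/2$. We have

$$\mathbb{E}_\phi\,\mathrm{KL}\big(\mathrm{law}(X\mid\phi)\,\|\,\mu\big)=\ln\frac1{\mu(\mathcal{E})}+I(X;\sigma_J)\le2\Gamma.$$

Since $\mu$ is a product distribution, the relative entropy on the left is at least $\sum_v\mathrm{KL}(\mathrm{Ber}(p_v)\,\|\,\mathrm{Ber}(\rho))$. For $p\le\rho$ we have the standard bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\rho))\ge(\rho-p)^2/(2\rho)$, so each rare block contributes at least $\rho/8$. The expected number of rare blocks is therefore at most $16\Gamma/\rho$. The expected number of edges touching a rare block is at most

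$$\Delta b\cdot\frac{16\Gamma}{\rho}=\frac{\eta z}{2}.\tag{7}$$

*Step 3: avoiding conflicts requires dependence.* Fix $\phi$. Label all blocks independently, drawing the label of $v$ from the law of $\sigma_v$ given $\sigma_J=\phi$ and $v\in X$. If $p_v=0$, use an arbitrary label. Let $d_e$ be the probability that edge $e$ is then in conflict. Since we have a no-formula, $\sum_ed_e\ge\eta z$.

Let $e$ join blocks $u\ne v$. Consider the event that $\sigma_u$ and $\sigma_v$ both differ from $\bot$ and conflict on $e$. Given $\phi$, this event has probability $0$ under the joint law, and probability $p_up_vd_e$ under the product of the two marginals. By the data processing inequality,

$$I(\sigma_u;\sigma_v\mid\sigma_J=\phi)\ge-\ln(1-p_up_vd_e)\ge p_up_vd_e.$$

If neither block is rare, this is at least $\rho^2d_e/4$. By Lemma A.1, distinct edges join distinct pairs of blocks. Summing over the edges that touch no rare block, averaging over $\phi$, and using (7), we get

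$$\sum_{u,v}I(\sigma_u;\sigma_v\mid\sigma_J)\ge\frac{\rho^2}{4}\left(\eta z-\frac{\eta z}{2}\right)=\frac{\rho^2\eta z}{8}.$$

Together with (6) and $k\le3z/b$, this gives

$$\frac{\rho^2\eta z}{8}\le\frac{k^2h^2}{\Gamma}\le\frac{288\,\Delta zh^2}{\eta\rho b}.$$

Hence $b\le2304\,\Delta h^2/(\eta^2\rho^3)$, contradicting (5). □

## B Hardness with Polynomially Many Actions

We use the following low-error PCP theorem.

**Theorem B.1** (Dinur et al. 2011). *For every $\beta\in(0,1)$ there are a constant $q$ and a polynomial-time map from 3CNF formulas of size $z$ to lists of constraints, each on at most $q$ variables over an alphabet $\Sigma$ of size $2^{O(\log^\beta z)}$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise no assignment satisfies more than a $\tau=2^{-\log^\beta z}$ fraction.*

*Proof of Theorem 4.5.* Fix $\beta\in(0,1)$ with $1/\beta<1+\varepsilon$, and apply Theorem B.1. Put $w=\tau^{-1/(2q)}$, and let $\ell$ be any integer with $z\le\ell\le\exp(w^{1/3})$.

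Let $V$ be the number of variables that occur, and let $\omega_v$ be the fraction of constraints containing variable $v$. For each variable $v$ and value $a\in\Sigma$, let $\Omega$ contain $\lceil V\omega_v\rceil$ copies of the pair $(v,a)$. Set

$$k=\sum_v\lceil V\omega_v\rceil\le(q+1)V,\qquad\lambda=\lceil\ln(|\Omega|+1)\rceil.$$

A *basic test* picks a uniform constraint. It has one view for each satisfying assignment of that constraint, consisting of all copies of the corresponding pairs. A *test* combines $r=\lceil8\ln\ell/\ln w\rceil$ independent basic tests, and its views are the unions of one view from each. A set passes the test exactly when it passes all $r$ basic tests. Since $|\Sigma|=w^{O(1)}$ and $w\le z\le\ell$, a test has at most $|\Sigma|^{qr}=\ell^{O(1)}$ views.

If the formula is satisfiable, the $k$ symbols of a satisfying assignment pass every test.

Otherwise, let $|U|\le L$. The *list* of $v$ consists of the values $a$ for which $U$ contains all copies of $(v,a)$. Then $\sum_v\omega_v|\mathrm{list}(v)|\le L/V$. By Markov's inequality, at most an $L/(Vw)$ fraction of constraints contain a variable whose list is longer than $w$.

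Now give each variable an independent uniform value from its list, or an arbitrary value if the list is empty. Each remaining constraint whose basic test $U$ passes is satisfied with probability at least $w^{-q}$. Such constraints therefore form a fraction at most $\tau w^q=w^{-q}\le1/w$. Since $L/V=O(\ln\ell)=O(w^{1/3})$, the set $U$ passes a basic test with probability at most

$$\frac{L/V+1}{w}\le w^{-1/2}$$

for large $z$. It passes a test with probability at most $w^{-r/2}\le\ell^{-4}$.

Lemmas 3.2 and 3.1 now produce a two-feature instance in time $\ell^{O(1)}$. With probability at least $0.9$, it has $\mathrm{OPT}\ge(1-\delta)\ell$ if the formula is satisfiable, and $\mathrm{OPT}\le121k\lambda/\delta\le z^C$ otherwise. Here $C\ge1$ is a constant independent of $\ell$.

For part 1, take $\ell=z^{\lceil C/\varepsilon\rceil}$. For part 2, take $\ell=\lfloor\exp(w^{1/3})\rfloor=2^{z^{o(1)}}$. Then $\log\log\ell=\Theta(\log^\beta z)$, so $z^C\le2^{(\log\log\ell)^{1+\varepsilon}}$ for large $z$. A polynomial-time distinguisher would decide satisfiability in randomized time $2^{z^{o(1)}}$. □

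## C Concave Effort Conversion Functions

*Proof of Theorem 4.6.* Lemma 3.2 applies to any realization of a blocking system. It therefore suffices to replace Lemma 3.1 by a four-action construction that runs in time $\mathrm{poly}(\ell,R)$ and has size at least $R$.

Delete every target that has no owner or is blocked by its owner. This preserves the hypothesis of (R1) and can only strengthen the conclusion of (R2). Renumber the remaining targets within $[2R]$ so that each nonempty $O_s$ is an interval of integers, with an unused number between the intervals of different agents.

Keep $W=4R+2$, and associate with target $p$ the interval $I_p=[2p-1,2p+1]$. Let $g$ be the piecewise-linear function on $[0,W]$ that equals $W^2-u^2$ at each integer $u$. Define $g_s$ in the same way, but add $1/3$ at every integer in $\bigcup_{p\in B_s}I_p$. The first differences of $g_s$ are at most $-1+\frac13$, and its second differences are at most $-2+\frac23$. So $g_s$ is strictly decreasing and concave, with $g_s(W)=0$.

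Give agent $s$ the conversion functions

$$f^s_1(y)=y,\qquad f^s_2(y)=g_s(W-y),$$

extending the last piece of $f^s_2$ beyond $W$. Both are concave and strictly increasing. The two inadmissible actions have rows $(0,W)$ and $(W,0)$.

If $O_s=\emptyset$, let both admissible rows be zero. Such an agent is never incentivized and is free of no set, so it plays no part in (R1) or (R2). Otherwise write $\bigcup_{p\in O_s}I_p=[u^-_s,u^+_s]$, and let the admissible rows be $(u^-_s,W-u^-_s)$ and $(u^+_s,W-u^+_s)$.

These rows are positive, so unused effort can always raise both features. Profiles that use the whole budget produce exactly the points $(u,g_s(u))$ with $u\in[0,W]$. The admissible ones among them produce exactly those with $u\in[u^-_s,u^+_s]$. No interval $I_p$ with $p\in B_s$ meets $[u^-_s,u^+_s]$, so $g_s=g$ there.

For (R1), use $M=\max_{p\in Q}M_p$ as before, where $Q$ is the set of remaining targets blocked by no agent of $T$. Let $s\in T$ and $p\in Q$. At an integer $u\ne2p$, the loss $(u-2p)^2\ge1$ in (2) outweighs a bonus of $1/3$. At $u=2p$ there is no bonus, because $p\notin B_s$. So $M_p\le1$ at every breakpoint, and hence on the whole graph of $g_s$. Agent $s$ earns $1$ admissibly at $u=2p$ for any $p\in O_s\cap Q$, so $s$ is incentivized.

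For (R2), an admissible best response of $s$ produces $(u,g(u))$ with $u\in I_p$ for some $p\in O_s$. If some $t\in T$ blocked $p$, then $g_t(u)=g(u)+\frac13$. Since $u<W$, agent $t$ could move slightly to the right of $u$ and exceed $(u,g(u))$ in both features. By (1), its payoff would be higher than that of $s$. Hence no agent of $T$ blocks $p$, and $s$ is free of $T$. □
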